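Claude

*Autonomous unpublished manuscript*

UDC 519.85

# ON DESCENTS AND LOCAL MINIMA IN A PROBLEM OF CONCAVE PROGRAMMING

**Abstract.** A separable concave function is minimized under $n$ nested constraints by moving to better adjacent vertices. If the arc lengths of the associated network satisfy the Monge condition, steepest descent with a fixed order for breaking ties stops in fewer than $6n^2$ steps, whatever the numerical data. This covers unification of parts with nondecreasing unit prices and the add–drop method for plant location on a line. The order $n^2$ is attained, and other descents in the same class can be exponentially long. For general concave costs, every descent from a suitable vertex to a local minimum can be exponentially long. The largest number of strict local minima is found exactly, both for concave and for fixed-charge costs.

**1.** The simplest way to seek the minimum of a concave function on a polytope is *descent*: one passes repeatedly to an adjacent vertex with a smaller value. A vertex with no such neighbor is a *local minimum*. It is *strict* if all its neighbors have larger values. Descent is the first stage of Tuy's method ⁽²⁾. It is also used on its own for flows with concave costs ⁽³⁾ and, as the add–drop method, for plant location ⁽⁴⁾.

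Zukhovitskii, Polyak and Primak ⁽¹⁾ named local extrema as the obstacle in concave programming. For a separable function under nested constraints they avoided this obstacle by a reduction to a shortest path. Faster global algorithms now exist for fixed charges ⁽⁵⁾. These methods leave aside two questions about the obstacle itself: how many local minima can this problem have, and how long can it take to descend to one?

Most of what is known about the length of descents is negative. For weighted metric plant location, search by additions, deletions and swaps can take exponential time ⁽⁶⁾. For a sum of functions of pairs of Boolean variables, all descents have at most quadratic length if the pairs form a tree ⁽⁷⁾. But steepest descent can be exponential already at pathwidth two ⁽⁸⁾, and every descent at pathwidth three ⁽⁹⁾; see also ⁽¹⁰⁾. In the problem of ⁽¹⁾ the variables can interact at any distance, so the bound for trees does not apply.

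The main result of this note is that, under the Monge condition, steepest descent nevertheless takes $O(n^2)$ steps (Theorem 1). We know of no earlier bound for it that is polynomial in $n$ alone, even for unification of parts with ordered prices. The order is exact (Theorem 2), and neither the restriction on the choice of step nor the Monge condition can be omitted (Theorems 3 and 4). The local minima are counted in Theorem 5.

**2.** Let $n\ge2$ and $0=\alpha_0<\alpha_1<\dots<\alpha_n$. Let $f_i$ be concave on $[0,\alpha_i]$, with $f_i(0)=0$. We minimize $\sum_i f_i(x_i)$ on the polytope $\Omega$ given by

$$x_1+\dots+x_i\le\alpha_i\quad(i<n),\qquad x_1+\dots+x_n=\alpha_n,\qquad x\ge0. \tag{1}$$

In the *unification of parts* ⁽¹⁾, type $i$ is needed in the amount $\alpha_i-\alpha_{i-1}$ and may be replaced by any higher type. The costs are

$$f_i(x)=b_ix+c_i\quad(x>0),\qquad c_i\ge0. \tag{2}$$

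We call the prices *ordered* if $b_1\le\dots\le b_n$, so that a substitute is never cheaper per piece than the part it replaces. With the numbering reversed, this is the lot-sizing problem of Wagner and Whitin ⁽¹¹⁾ with positive demands and no speculative motive for holding stock.

**3.** We first recall the description of the vertices from ⁽¹⁾. For $i<n$, the constraints $x_i\ge0$ and $x_1+\dots+x_i\le\alpha_i$ are never both tight. A vertex is obtained by making one constraint of each pair tight, and adjacent vertices differ in one pair.

Thus the vertices correspond to the sets $T$ with $\{0,n\}\subseteq T\subseteq\{0,\dots,n\}$. Call $1,\dots,n-1$ *sites*, and call a pair $(p,q)$ of consecutive elements of $T$ a *gap*. Then $x_q=\alpha_q-\alpha_p$ for each gap, and the other coordinates vanish. The value of the vertex is the length of the path $T$ from $0$ to $n$ in the network with arc lengths

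$$w(p,q)=f_q(\alpha_q-\alpha_p).$$

A step along an edge of $\Omega$ inserts or deletes one site.

Conversely, let arbitrary numbers $w(p,q)$ be given. Take polynomials $h_q$ with $h_q(0)=0$ and $h_q(\alpha_q-\alpha_p)=w(p,q)$ for $p<q$. For large $M$, the functions $f_q(x)=h_q(x)+Mx(2\alpha_q-x)$ are concave on $[0,\alpha_q]$. On a gap the added term equals $M(\alpha_q^2-\alpha_p^2)$, and these terms sum to $M\alpha_n^2$ along every path. This gives

**Lemma 1.** *For any $\alpha$ and any arc lengths $w$, there are concave $f_i$ for which the value of every vertex equals the length of its path plus one common constant.*

For $p<i<q$ define the *gain*

$$g(p,i,q)=w(p,q)-w(p,i)-w(i,q).$$

A descent may insert $i$ between $p$ and $q$ when the gain is positive, and may delete it from between them when the gain is negative. Directly from the definition,

$$g(p,i,q)-g(p,v,q)=g(v,i,q)-g(p,v,i)\qquad(p<v<i<q). \tag{3}$$

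The Monge condition is $w(p,q)+w(p',q')\le w(p,q')+w(p',q)$ for $p<p'<q<q'$. It says precisely that widening a gap does not lower a gain:

$$g(p,i,q)\le g(p',i,q')\qquad(p'\le p<i<q\le q'). \tag{4}$$

For the costs (2) we have

$$g(p,i,q)=(\alpha_i-\alpha_p)(b_q-b_i)-c_i, \tag{5}$$

and (4) holds when the prices are ordered.

Fix any order of priority on the sites. The *best site* of $(p,q)$ is the site maximizing $g(p,\cdot,q)$, with ties broken by this order. Call a descent *greedy* if each insertion puts into some gap the best site of that gap. The choice of the gap, and the choice and timing of deletions, are unrestricted. *Steepest descent*, which always moves to a neighbor of least value, is greedy when ties within a gap are broken by the fixed order.

Assume (4). Let $v$ be the best site of $(\lambda,\rho)$, and let $v<i<z<\rho$ with $g(\lambda,v,z)<0$. By (4), (3) and the choice of $v$,

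$$g(v,i,z)\le g(v,i,\rho)\le g(\lambda,v,i).$$

A second use of (3) now gives $g(\lambda,i,z)\le g(\lambda,v,z)<0$. Hence $g(p,i,z)>0$ is possible only for $p<\lambda$. For such $p$,

$$\begin{aligned}
g(p,i,z)-g(p,v,z)&=g(v,i,z)-g(p,v,i)\\
&\le g(v,i,\rho)-g(\lambda,v,i)\\
&=g(\lambda,i,\rho)-g(\lambda,v,\rho)\le0 .
\end{aligned}$$

If equality holds throughout, then $v$ and $i$ were tied in $(\lambda,\rho)$, so $v$ has priority. In either case $i$ is not the best site of $(p,z)$. We have proved

**Lemma 2.** *Assume (4). Let $v$ be the best site of $(\lambda,\rho)$, let $v<z<\rho$, and let $g(\lambda,v,z)<0$. Then a greedy descent never inserts a site of $(v,z)$ into a gap $(p,z)$ with $p\le v$.*

The mirror statement also holds, since (4) and the definition of a greedy descent are symmetric under reflection.

**4.** We come to the main result.

**Theorem 1.** *Assume (4). A greedy descent from a vertex with $k_0$ sites to a vertex with $k_1$ sites has at most*

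$$(6n-5)k_1+k_0<6n^2$$

*steps.*

*Proof.* A *spell* of a site is a maximal run of consecutive vertices of the descent that contain it. We denote a spell by the same letter as its site. A spell $v$ is *new* if it begins with an insertion, and then $(\lambda_v,\rho_v)$ denotes the gap into which it was inserted. Let $k\le k_1$ be the number of new spells that last to the end of the descent.

Any other new spell $v$ ends with a deletion from between some $p$ and $q$. Since

$$g(p,v,q)<0<g(\lambda_v,v,\rho_v),$$

condition (4) gives $p>\lambda_v$ or $q<\rho_v$. Call the spell *left* if only the first inequality holds, *right* if only the second holds, and *double* if both hold. Let $A$ count the left and right spells together, and let $D$ count the double ones. The number of insertions is

$$N=A+D+k.$$

*a) Left and right spells.* We arrange these in chains, an idea akin to the encouragement paths of ⁽⁷⁾.

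Let $v$ be a right spell, deleted from between $p\le\lambda_v$ and $q$. Then $g(\lambda_v,v,q)\le g(p,v,q)<0$. Let $z$ be the first right neighbor of $v$ during this spell for which $g(\lambda_v,v,z)<0$. By (4), $z$ is smaller than $\rho_v$ and smaller than the preceding right neighbor of $v$. So $z$ has just been inserted, and $\lambda_z=v$.

The left neighbor of $z$ can increase only through an insertion into the gap ending at $z$. By Lemma 2, it never exceeds $v$ during this spell of $z$. Therefore the spell $z$ either is a right spell or lasts to the end.

The map $v\mapsto z$ is injective, because $v$ is recovered as the spell standing immediately to the left of $z$ when $z$ is inserted. The map also increases the site. Hence the right spells split into chains, which lead to different spells among the $k$ that last to the end. A chain leading to site $t$ contains at most $t-1$ right spells.

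By symmetry, the left spells split into chains in the same way, and a chain leading to $t$ contains at most $n-1-t$ of them. Consequently

$$A\le k(n-2). \tag{6}$$

*b) Double spells.* Say that the insertion of $j$ into a gap $(p,q)$ *hits* $p$ if the spell $p$ is new and $j<\rho_p$. Say that it *hits* $q$ if the spell $q$ is new and $j>\lambda_q$.

A neighbor can come closer only through an insertion. So every left or right spell is hit at least once, and every double spell is hit at least once from each side. Let $S$ be the number of insertions that do not hit both their neighbors. Counting hits gives $A+2D\le2N-S$, that is,

$$S\le A+2k. \tag{7}$$

Now let a double spell $v$ end, leaving the gap $(p,q)$. Both $p$ and $q$ lie inside $(\lambda_v,\rho_v)$, so both were inserted while $v$ was present. Hence $\rho_p\le v\le\lambda_q$. There are three possibilities for what next happens to this gap.

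- A site is inserted into it. This site cannot lie both below $\rho_p$ and above $\lambda_q$, so the insertion is counted in $S$.
- One of its ends is deleted. If this is $p$, its spell is left, since $q>\rho_p$. If it is $q$, its spell is right, since $p<\lambda_q$.
- It survives to the end. Then $p$ is one of the $k$ new spells that last to the end.

No insertion or spell is charged twice here. Indeed, an insertion destroys only one gap, a left spell is charged only through the gap on its right, and a right spell only through the gap on its left. Surviving gaps have distinct left ends. Thus, by (7),

$$D\le S+A+k\le2A+3k.$$

With (6) this gives $N\le3A+4k\le k(3n-2)$. There are at most $N-k+k_0$ deletions, so there are at most $(6n-5)k+k_0$ steps in all. Finally, $k_0,k_1\le n-1$. ∎

**Corollary.** *With ties broken by a fixed order, steepest descent stops in fewer than $6n^2$ steps in each of the following cases:*

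*(i) unification of $n$ types of parts with ordered prices;*

*(ii) add–drop search for uncapacitated plant location on a line, with $n-1$ candidate sites, arbitrary opening costs, and any finite set of customers, each paying demand times distance to the nearest open plant.*

Case (i) follows from (5). For (ii), add permanently open plants $0$ and $n$ at very remote points on the two sides. Let $w(p,q)$ be the cost of opening $q$ and serving the customers between $p$ and $q$. The saving in transport from a new plant does not decrease when its open neighbors recede, which is (4). This Monge structure is well known ⁽¹²⁾.

**5.** The order of the bound cannot be lowered, even for the costs (2). The following example adapts the moving defects familiar from quadratic descents on a path ⁽⁷⁾.

**Theorem 2.** *For every $n$ divisible by $3$, there is a unification problem with increasing prices in which steepest descent from some vertex takes $n(n+1)/6$ steps.*

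*Proof.* Put $\alpha_i=i$, $\beta_i=2n(n-i)$ and $b_1=c_n=1$. For $i<n$ put

$$b_{i+1}=b_i+\beta_i,\qquad c_i=\beta_i+\beta_{i+1}+i.$$

By (5),

$$g\bigl(i-1,\,i,\,\min(i+2,n)\bigr)=-i,\qquad g(i-2,\,i,\,i+1)=2n-i>n. \tag{8}$$

Write $y_0\dots y_{n-1}$ for the indicator word of $T$, and call a site $i$ a *defect* if $y_i=y_{i-1}$. Suppose that no two defects are adjacent, and that every defect except possibly the last has $y_i=1$. Then (4) and (8) give the following.

- Changing a site that is not a defect increases the value.
- Deleting a defect $i$ saves at most $i$, and exactly $i$ if it is the last defect.
- Inserting the last defect, if it has $y_i=0$, saves more than $n$.

So the unique steepest step changes the last defect. This moves the defect from $i$ to $i+1$, or removes it if $i=n-1$, and our suppositions persist.

Start from the word $110\,110\dots110$. Its defects are $1,4,\dots,n-2$, and the descent takes $(n-1)+(n-4)+\dots+2=n(n+1)/6$ steps. ∎

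Without greedy insertions, the same class of problems behaves quite differently.

**Theorem 3.** *For $n=5m+2$, there is a unification problem with increasing prices that has a descent of at least $2^m$ steps.*

*Proof.* We construct by induction a descent in which the last site $s=n-1$ is inserted at least $2^m$ times. For $m=0$ take $\alpha_1=b_1=c_1=c_2=1$, $\alpha_2=2$ and $b_2=3$. Then $g(0,1,2)=1$.

Given such a problem and descent, replace type $n$ by six types $1',\dots,6'$ with

$$\alpha_{j'}=\alpha_s+\delta j,\qquad b_{j'}=b_n+\varepsilon B_j,\qquad c_{j'}=\delta\varepsilon C_j,$$

where

$$B=(0,2,4,6,14,16),\qquad C=(5,29,13,31,5,1),\qquad \delta=(\alpha_s-\alpha_{s-1})/15.$$

In (5), the right neighbor enters only through its price. For small $\varepsilon>0$, therefore, every step of the old descent remains improving, whichever new sites are present.

Start with $3'$ as the only new site present, and follow the old descent. Immediately before each insertion of $s$, insert $2'$. Its left neighbor is at most $s-1$, so its gain is at least $\delta\varepsilon(17\cdot2-29)>0$.

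Immediately after each insertion of $s$, make the steps in the table. Primes are omitted and $0$ stands for $s$, so that $g/(\delta\varepsilon)=(i-p)(B_q-B_i)-C_i$.

| Step | Neighbors | $g/(\delta\varepsilon)$ | New sites present afterwards |
|---|---|---|---|
| delete 3 | 2, 6 | −1 | 2 |
| delete 2 | 0, 6 | −1 | none |
| insert 5 | 0, 6 | 5 | 5 |
| insert 4 | 0, 5 | 1 | 4, 5 |
| delete 5 | 4, 6 | −3 | 4 |
| insert 1 | 0, 4 | 1 | 1, 4 |
| delete 4 | 1, 6 | −1 | 1 |
| insert 5 | 1, 6 | 3 | 1, 5 |
| insert 3 | 1, 5 | 7 | 1, 3, 5 |
| delete 5 | 3, 6 | −1 | 1, 3 |
| delete 1 | 0, 3 | −1 | 3 |

Every step is improving, and the new sites return to their initial state. The new last site $5'$ is inserted twice for each insertion of $s$. ∎

**6.** If (4) is dropped, no rule for choosing steps is fast. As in ⁽⁸⁻¹⁰⁾, the example is a chain of blocks, each driving the next at a higher rate.

**Theorem 4.** *For $n=6m+1$ and any $\alpha$, there are concave $f_i$ and a vertex of $\Omega$ from which every descent to a local minimum has at least $3(2^m-1)$ steps.*

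*Proof.* By Lemma 1 we may choose the arc lengths freely. Divide the sites into $m$ consecutive layers of six. Label each layer by residues modulo $6$ in the order $0,2,4,1,3,5$. Regard the node $0$ as layer $0$, with the single label $0$. The following arcs are *admissible*:

- from label $x$ of layer $k-1$ to label $2x+r$ of layer $k$, where $r\in\{0,1,2\}$, with length $-4r\cdot4^{-k}$;
- within layer $k$, from an even label $x$ to $x+s$, where $s=\pm1$, with length $-3s\cdot4^{-k}$;
- from layer $m$ to $n$, with length $0$.

Make all other arcs so long that a descent starting at an admissible path never uses them.

An admissible path enters layer $k$ at a label $u_k$ and leaves it at a label $v_k$. With $v_0=0$, we have modulo $6$

$$u_k=2v_{k-1}+r_k,\qquad v_k=u_k+s_k,\qquad r_k\in\{0,1,2\},\quad s_k\in\{0,\pm1\}.$$

The twelve possible pairs $(u_k,v_k)$ form the cycle

$$(0,0),\ (0,1),\ (1,1),\ (2,1),\ (2,2),\ (2,3),\ \dots,\ (0,5).$$

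Two admissible paths are adjacent exactly when they differ by one move along this cycle in one layer. A forward move raises either $u_k$ or $v_k$ by one.

Raising $u_k$ keeps the path admissible exactly when $r_k\le1$, and it changes the length by $(-4+3)4^{-k}<0$. Raising $v_k$ keeps it admissible exactly when $k=m$ or $r_{k+1}=2$, and it changes the length by at most $(-3+2)4^{-k}<0$. Thus the improving steps are precisely the admissible forward moves.

Consider an admissible local minimum. The next forward move in layer $m$ must be one that raises $u_m$, and $r_m=2$, since otherwise it could be made. Then the next forward move in layer $m-1$ must raise $u_{m-1}$, and $r_{m-1}=2$. Continuing, we find that every layer has $r_k=2$ and is waiting to raise $u_k$. Since $u_k$ is then even, the cycle shows that $s_k=1$.

Start with $u_k=v_k=0$ for all $k$, and let $U_k$ and $V_k$ count the raises of $u_k$ and $v_k$, with $V_0=0$. Every step preserves the integer identities $U_k=2V_{k-1}+r_k$ and $V_k=U_k+s_k$. At the end, $V_k=2V_{k-1}+3$, so $V_m=3(2^m-1)$. ∎

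**7.** It remains to count the local minima among the $2^{n-1}$ vertices. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers. Let $\pi(m)$ be the greatest product of positive integers with sum $m$, and put $\pi(0)=1$. Then $\pi(m)\le3^{m/3}$, with equality when $3$ divides $m$. This is the function of Moon and Moser ⁽¹³⁾. Part (b) below is in essence a count of induced paths, for which the same growth rate appears in ⁽¹⁴⁾.

**Theorem 5.** *(a) For every $\alpha$, the greatest number of strict local minima of a separable concave function on $\Omega$ is $F_n$.*

*(b) Over all unification problems with $n$ types, the greatest number is $\pi(n-1)$. It is attained with increasing prices.*

*Proof.* (a) Let $N_k$ be the number of different sets $T\cap[0,k]$, where $T$ runs over the strict local minima containing $k$. Then $N_0\le1$ and $N_1\le1$.

For $k\ge2$, such a set is determined by its intersection with $[0,k-2]$. Otherwise one strict local minimum would contain consecutive elements $p,k$, and another would contain consecutive elements $p,k-1,k$. The gain $g(p,k-1,k)$ would then be both negative and positive. Classifying the intersections by their last element, we obtain by induction

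$$N_k\le N_0+\dots+N_{k-2}\le1+F_1+\dots+F_{k-2}=F_k.$$

For equality, use Lemma 1 with $w(p,q)=0$ for odd $q-p$ and $w(p,q)=1$ for even $q-p$. There are $F_n$ paths all of whose gaps are odd, one for each composition of $n$ into odd parts. Each has length $0$, and any insertion or deletion creates an even gap.

(b) Call $(p,q)$ *closed* if $g(p,i,q)<0$ for all $p<i<q$. By (5) and $c_i\ge0$, a negative gain stays negative when $p$ increases, whatever the sign of $b_q-b_i$. So there is an integer $L(q)\ge0$ such that $(p,q)$ is closed exactly when $L(q)\le p<q$.

Let $n=t_0>t_1>\dots$ be a strict local minimum. Its gaps are closed, and the union of two neighboring gaps is not closed. Hence

$$L(t_j)\le t_{j+1}<L(t_{j-1}),$$

where the upper bound is read as $n$ for $j=0$.

We claim that if $t_0,\dots,t_j>0$ are given and the upper bound for $t_{j+1}$ is $h\ge1$, there are at most $\pi(h-1)$ completions. If $L(t_j)=0$, then necessarily $t_{j+1}=0$. If $L(t_j)\ge h$, there is no completion. Otherwise there are $d=h-L(t_j)$ choices of $t_{j+1}$, all positive, and the next upper bound is $h-d\ge1$. Induction on $h$ gives at most $d\,\pi(h-1-d)\le\pi(h-1)$ completions. Taking $h=n$ proves the bound.

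For equality, divide the sites into consecutive groups of sizes $d_1,\dots,d_s$ with product $\pi(n-1)$. For a site $i$ in group $j$ put $\alpha_i=b_i=j+\varepsilon i$. Put $\alpha_n=b_n=s+1$ and all $c_i=1/2$.

Choose one site from each group and let $\varepsilon\to0$. By (5), the gain of a chosen site tends to $1/2$. The gain of any other site tends to $-1/2$, because one of its neighbors belongs to its own group. For small $\varepsilon$, all $\pi(n-1)$ choices are therefore strict local minima. ∎

**Remark.** Theorem 5(b) needs no ordering of the prices, but Theorem 1 does not cover the costs (2) with unordered prices. We do not know whether steepest descent is polynomial in that case.

## REFERENCES

¹ S. I. Zukhovitskii, R. A. Polyak, M. E. Primak, *On a problem of concave programming*, Dokl. Akad. Nauk SSSR (1968).

² Hoang Tuy, Dokl. Akad. Nauk SSSR, **159**, No. 1 (1964).

³ G. Gallo, C. Sodini, Networks, **9**, 95 (1979).

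⁴ A. S. Manne, Management Sci., **11**, 213 (1964).

⁵ A. Aggarwal, J. K. Park, Oper. Res., **41**, 549 (1993).

⁶ S. Brauer, arXiv:1612.01752.

⁷ A. Kaznatcheev, D. A. Cohen, P. G. Jeavons, *Representing fitness landscapes by valued constraints to understand the complexity of local search*, arXiv:1907.01218.

⁸ A. Kaznatcheev, S. Vazquez Alferez, *Greed is slow on sparse graphs of oriented valued constraints*, arXiv:2506.11662; see also the parallel work of M. van Marle cited there.

⁹ A. Kaznatcheev, W. Volgering, *All ascents exponential from valued constraint graphs of pathwidth three*, arXiv:2601.16156.

¹⁰ S. Heimann, H. P. Hoang, S. Hougardy, *Exponential local search in bounded-occurrence MAX-CSP*, arXiv:2610.16898.

¹¹ H. M. Wagner, T. M. Whitin, Management Sci., **5**, 89 (1958).

¹² R. Hassin, A. Tamir, Oper. Res. Lett., **10**, 395 (1991).

¹³ J. W. Moon, L. Moser, Israel J. Math., **3**, 23 (1965).

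¹⁴ N. Morrison, A. Scott, J. Combin. Theory Ser. B, **126**, 24 (2017).
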